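\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{A short convergence proof for risk-aware $Q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Haskell proposed a two-loop $Q$-learning algorithm for Markov decision processes with saddle-point risk measures. They stated that it converges almost surely for any fixed length of the inner loop, and that $O((\ln(1/\delta\epsilon)/\epsilon^{2})^{1/k}+(\ln(1/\epsilon))^{1/(1-k)})$ outer iterations give accuracy $\epsilon$ with probability $1-\delta$, where $k$ is the learning rate. The first statement is false as printed, as we show by a one-state example. We prove both statements after one change: the inner step-sizes in outer iteration $n$ are multiplied by $n^{-k/2}$. The rate also holds for the original step-sizes if their free constant is of order $\epsilon$. The proof has two lemmas, and its only probabilistic tool is the Azuma--Hoeffding inequality. It never estimates the distance from the inner iterates to a saddle-point.

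\medskip
\noindent\emph{Keywords:} Risk-aware $Q$-learning; Saddle-point risk measure; Regret; Convergence rate.
\end{abstract}

\section{Introduction}

A controller who cares about rare but costly outcomes may replace the expectation in the Bellman equation of a Markov decision process (MDP) by a risk measure. This makes learning harder, because one observed transition no longer gives an unbiased estimate of the Bellman operator.

Many risk measures are values of convex-concave stochastic games. The risk-aware $Q$-learning algorithm (RaQL) of Huang and Haskell \cite{HH} plays such a game by subgradient steps in an inner loop, and passes the payoff to an outer $Q$-learning loop. The game changes whenever the $Q$-values do, and its saddle-points may be neither unique nor stable.

In this paper, we analyze RaQL without tracking these saddle-points. The outer loop only averages payoffs, and the average payoff of two players with small regret is close to the value of the game, whether or not their iterates converge.

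\subsection{Literature review}

\subsubsection{Risk measures}

The monotonicity and translation axioms that we use come from \cite{ADEH}. In \cite{HH}, conditional value-at-risk (CVaR) \cite{RU}, optimized certainty equivalents \cite{BT}, absolute semi-deviation and finite Kusuoka representations are put in a common saddle-point form.

\subsubsection{Risk-aware MDPs}

Dynamic programming for nested risk measures is developed in \cite{Rus}. In \cite{JP}, quantile estimation is coupled with value updates over a finite horizon.

The closest work is \cite{HH}. Its almost sure argument uses perturbation results for subdifferentials and for saddle-points, followed by a general stochastic approximation theorem. Its rate needs a further argument with two comparison processes, modeled on \cite{EM}. In \cite[Proposition 3.5]{LD}, almost sure convergence of a CVaR policy evaluation scheme is derived from two-time-scale theory, assuming reward densities and bounded iterates.

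In \cite{WLH}, persistent Bellman residuals are reported in experiments with CVaR RaQL, and it is proposed that the inner step-size decay at the same rate as the outer one. The idea of such a decay is therefore not ours. We use a slower decay, as is usual with two time scales \cite{Bor}.

\subsubsection{Stochastic approximation and $Q$-learning}

Convergence of risk-neutral $Q$-learning is proved in \cite{WD,Tsi}, and rates for polynomial step-sizes in \cite{EM}. We borrow several ideas from online learning. The telescoping regret bound for projected subgradient steps is from \cite{Zin,NJLS}. The link between regret and the value of a game is in \cite{FS}. The use of one fixed comparator on each block of a drifting problem is in \cite{BGZ}. Regret bounds are combined with incremental value updates in V-learning for Markov games \cite{BJY,JLWY}; see also \cite{CLWZ}.

\subsection{Contributions}

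The main results of \cite{HH} are its Theorem 4.4 (almost sure convergence) and Theorem 4.7 (convergence rate). We contribute the following.
\begin{enumerate}
\item \textbf{A necessary correction}: Theorem 4.4 of \cite{HH} cannot be proved as printed. The inner step-sizes restart in every outer iteration, and this can leave a permanent error (Proposition \ref{prop:counter}). We therefore let them decay with the outer index.
\item \textbf{Convergence at the stated rate}: With this change we obtain almost sure convergence and the stated dependence on $\epsilon$ and $\delta$. We cover all the risk measures of \cite{HH}, every fixed inner-loop length and every averaging rule. Remark \ref{rem:scope} lists what we do not reproduce.
\item \textbf{One short proof}: Both results follow from a regret inequality on a block of iterations. We apply it once to bound how far the $Q$-values move within the block, and once more to show that their error contracts.
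\end{enumerate}
Sections 2 and 3 fix the model. Section 4 gives the algorithm and the results, which are proved in Section 5. Section 6 contains the counterexample, and Section 7 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the Euclidean norm, and $x_+=\max\{x,0\}$.

\subsection{Risk measures}

We need two properties of a risk measure $\rho$ on bounded random costs:

(A1) Monotonicity: $X\le X'$ implies $\rho(X)\le\rho(X')$.

(A2) Translation invariance: $\rho(X+r)=\rho(X)+r$ for $r\in\mathbb{R}$.

\noindent Since $X\le X'+\|X-X'\|$, they imply
\begin{equation}\label{eq:nonexp}
|\rho(X)-\rho(X')|\le\|X-X'\|.
\end{equation}

\subsection{Risk-aware MDPs}

The state space $\mathbb{S}$ and the action space $\mathbb{A}$ are finite, and $\gamma\in(0,1)$ is the discount factor. A pair $i=(s,a)\in\K:=\mathbb{S}\times\mathbb{A}$ has a cost $c(i)\in[0,C_{\max}]$, a transition law $P(\cdot|i)$, and a risk measure $\mathcal{R}_i$ acting on functions of the next state. For $Q\in\mathbb{R}^{\K}$, set
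\[
v_Q(s):=\min_{a\in\mathbb{A}}Q(s,a),\qquad (\T Q)(i):=c(i)+\gamma\,\mathcal{R}_i(v_Q).
\]
By \eqref{eq:nonexp}, $\T$ is a $\gamma$-contraction for $\|\cdot\|$. Its fixed point $Q^*$ is the optimal risk-aware $Q$-value. We put $\beta:=(1-\gamma)/2$.

\section{Saddle-point risk measures}

Let $\I$ be a compact interval, let $\Y$ and $\Z$ be compact convex subsets of Euclidean spaces, and let $G:\I\times\Y\times\Z\to\mathbb{R}$. For $v:\mathbb{S}\to\I$, we take
\[
\mathcal{R}_i(v):=\min_{y\in\Y}\max_{z\in\Z}\sum_{s'}P(s'|i)\,G(v(s'),y,z).
\]
For example, CVaR at level $\nu$ has $G=y+(x-y)_+/(1-\nu)$, with $\Y=\I$ and $\Z$ a singleton. The following conditions are assumed in \cite[Assumption 3.1 and Section 4.1]{HH}.

\begin{assumption}\label{as:G}
(i) $G$ is Lipschitz with constant $K_G$, convex in $y$ and concave in $z$.

(ii) The chosen subgradients $G_y$ and supergradients $G_z$ have Euclidean norm at most $L$.

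(iii) On $\I$-valued functions, each $\mathcal{R}_i$ agrees with a risk measure satisfying (A1) and (A2).
\end{assumption}

If the first argument of $G$, $G_y$ or $G_z$ lies outside $\I$, we replace it by the nearest point of $\I$. This makes the algorithm below well defined, and changes nothing while the values stay in the domain of $G$. It also preserves \eqref{eq:nonexp} for $\mathcal{R}_i$, which is our only use of (iii). Define
\[
F_i(Q,y,z):=\sum_{s'}P(s'|i)\,G(v_Q(s'),y,z).
\]
This function is $K_G$-Lipschitz in $Q$. A continuous convex-concave function on a product of compact convex sets has a saddle-point \cite{Sion}. So for each $Q$ and $i$ there is $(y^\circ,z^\circ)$ with
\begin{equation}\label{eq:saddle}
F_i(Q,y^\circ,z)\le\mathcal{R}_i(v_Q)\le F_i(Q,y,z^\circ)\qquad\text{for all }(y,z)\in\Y\times\Z.
\end{equation}

\section{Risk-aware $Q$-learning algorithm}

\subsection{Algorithm description}

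Fix an inner-loop length $T\ge1$, a learning rate $k\in(1/2,1]$, an exponent $\alpha\in(0,1]$, constants $C,H_\Y,H_\Z>0$, and integers $\tau_*(t)\in[1,t]$. Let $\#(i,n)$ be one plus the number of visits to $i$ before outer iteration $n$. The outer and inner step-sizes are
\[
\theta^n(i):=\#(i,n)^{-k},\qquad \lambda^n_t:=C_n t^{-\alpha},\qquad\text{where } C_n:=Cn^{-b},\quad 0\le b<k.
\]
\emph{The step-sizes of \cite{HH} are the case $b=0$.}

\medskip
\textbf{Step 0}: Choose a table $Q^1$ and points $u^1_1(i)=(y^1_1(i),z^1_1(i))\in\Y\times\Z$ for $i\in\K$. Repeat Steps 1 and 2 for $n=1,2,\dots$

\textbf{Step 1} (inner loop): For $t=1,\dots,T$, visit a pair $i^n_t$, observe its next state $\sigma^n_t$, and set $X^n_t:=v_{Q^n}(\sigma^n_t)$. Let $\bar u^n_t=(\bar y^n_t,\bar z^n_t)$ be the average of $u^n_\tau(i^n_t)$ over $\tau_*(t)\le\tau\le t$. With $\Pi$ the Euclidean projection onto $\Y\times\Z$, set
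\[
u^n_{t+1}(i^n_t):=\Pi\Big[u^n_t(i^n_t)-\lambda^n_t\big(H_\Y G_y(X^n_t,\bar u^n_t),\,-H_\Z G_z(X^n_t,\bar u^n_t)\big)\Big],
\]
and leave the other pairs unchanged.

\textbf{Step 2} (outer update): Set $u^{n+1}_1:=u^n_{T+1}$ and
\[
Q^{n+1}(i):=Q^n(i)+\theta^n(i)\Delta^n(i),\qquad
\Delta^n(i):=\mathbf{1}\{i^n_T=i\}\big(c(i)+\gamma G(X^n_T,\bar u^n_T)-Q^n(i)\big).
\]

Thus one entry is updated per outer iteration, from the last inner sample, and $Q^{n+1}$ is the table called $Q^n_T$ in \cite{HH}. That paper carries over $u^n_T$ instead of $u^n_{T+1}$, which would freeze $u$ when $T=1$. For $T\ge2$ it amounts to setting $\lambda^n_T=0$. The proofs of the results in Section 4.2 then apply with $\Lambda:=\sum_{t\le T}t^{-\alpha}$ replaced by the sum over $t<T$.

Let $\mathcal{G}^n$ be the history before outer iteration $n$, and write $\E_n:=\E[\,\cdot\,|\mathcal{G}^n]$.

\begin{assumption}\label{as:sample}
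(i) Given all observations up to and including $i^n_t$, the state $\sigma^n_t$ has law $P(\cdot|i^n_t)$.

(ii) There is $p>0$ such that, for all $n$ and $i$, the probability $\mu^n(i):=\mathbb{P}(i^n_t=i\,|\,\mathcal{G}^n)$ is the same for all $t\le T$ and is at least $p$.
\end{assumption}

Part (ii) weakens the exploration condition \cite[Definition 4.2]{HH}, which sets these probabilities equal to $\varepsilon$ or $1-\varepsilon$ for every $t$. Independence of $t$ is automatic if $T=1$ or if the inner loop resamples one pair. It can be dropped when $\Z$ is a singleton (Remark \ref{rem:oce}).

\subsection{Main results}

Assumptions \ref{as:G} and \ref{as:sample} are in force throughout. The letters $M,M_0,M_1$ and the symbol $O(\cdot)$ denote constants that depend only on $G$ and its domain, $L$, $H_\Y$, $H_\Z$, $T$, $C_{\max}$ and $\|Q^1\|$. The value of $M$ may change from line to line.

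\begin{thm}[Almost Sure Convergence]\label{thm:as}
Fix any $T\ge1$ and $C>0$. If $0<b<k$, then $Q^n\to Q^*$ almost surely. If $b=0$, then $\limsup_n\|Q^n-Q^*\|\le MC/(p\beta)^2$ almost surely.
\end{thm}

\begin{thm}[High Probability Convergence Rate]\label{thm:rate}
Fix any $T\ge1$, $k\in(1/2,1)$ and $\epsilon,\delta\in(0,1)$. Suppose that either

(a) $b=k/2$ and $C>0$ is arbitrary, in which case put $\chi:=C^2\beta p^k+(C^2\beta p^k)^{-1}$; or

(b) $b=0$ and $C=p\beta\epsilon/(M_1\sqrt{|\K|})$ for a suitable $M_1$, in which case put $\chi:=0$.

\noindent Then, with probability at least $1-\delta$, we have $\|Q^N-Q^*\|_2\le\epsilon$ for all
\begin{equation}\label{eq:N}
N\ge\left(\frac{M|\K|}{p^{2+k}\beta^3\epsilon^2}\Big(\chi+\ln\frac{|\K|}{\delta\epsilon p\beta}\Big)\right)^{1/k}
+\left(\frac{4T}{p\beta}\ln\frac{M\sqrt{|\K|}}{\epsilon}\right)^{1/(1-k)}.
\end{equation}
\end{thm}

For a linear learning rate, the dependence on $\epsilon$ and $\delta$ has the form given in \cite[Theorem 4.9]{HH}. The proof is in the Appendix.

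\begin{thm}[Linear Learning Rate]\label{thm:linear}
Let $k=1$, $b=1/2$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, we have $\|Q^N-Q^*\|_2\le\epsilon$ for all $N\ge M'\epsilon^{-2-4T/(p\beta)}\ln(3/\delta\epsilon)$, where $M'$ does not depend on $\epsilon$ or $\delta$.
\end{thm}

The next result refutes \cite[Theorem 4.4]{HH} as printed.

\begin{prop}\label{prop:counter}
Let $b=0$ and $H_\Y=1$, and let $T,C,k,\alpha,\tau_*,\gamma$ be arbitrary. There is a CVaR problem with one state and one action for which $\limsup_n|Q^n-Q^*|\ge\gamma C/2$ from every starting point.
\end{prop}

\begin{rem}\label{rem:scope}
The proofs in \cite{HH} rest on its Lemma 5.1, which bounds the distance from $\bar u^n_t$ to a saddle-point by a multiple of $\|Q^n-Q^*\|_2$. This already fails at $n=t=1$ if $Q^1=Q^*$ and $u^1_1$ is not a saddle-point. The factor $\beta_T$ and the two conditions on $T$ in \cite[Theorem 4.7]{HH} are defined through the constant of that lemma, and we do not reproduce them. Bound \eqref{eq:N} has the same order in $\epsilon$ and $\delta$ and holds for every $T$, but its constants are different. We do not claim that increasing $T$ improves it. We also do not treat the bound in expectation \cite[Theorem 4.10]{HH} or the variant with random costs.
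\end{rem}

\section{Proofs of main results}

We use two standard inequalities.
\begin{itemize}
\item \emph{Azuma--Hoeffding} \cite{Az}: a sum of $n$ martingale differences, each at most $a$ in absolute value, exceeds $a\sqrt{2nx}$ with probability at most $\exp(-x)$.
\item \emph{Abel} (summation by parts): if $w_1\ge\dots\ge w_n\ge0$ and $a_1+\dots+a_l\le S$ for all $l\le n$, then $\sum_jw_ja_j\le w_1S$.
\end{itemize}
Put
\[
e_n:=\|Q^n-Q^*\|,\qquad K:=1+K_G,\qquad \ell_n:=\ln(3|\K|n/\delta)\ge1.
\]
Each $Q^n(i)$ is a convex combination of $Q^1(i)$ and values of the bounded function $c(i)+\gamma G$. Hence $Q^n$, $\Delta^n$ and $e_n$ are all $O(1)$.

\subsection{Almost sure convergence}

\textbf{Step 1: Comparing a block of iterations with one Bellman update.} For $m<n$, let
\[
W_{m,n}(i):=\sum_{j=m}^{n-1}\theta^j(i)\mu^j(i),\qquad
S_{m,n}:=M\Big((n-m)C_m+\frac1{C_n}+\sqrt{(n-m)\ell_n}\Big).
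\]

\begin{lem}\label{lem:block}
With probability at least $1-\delta$, the following hold for all $i\in\K$ and $m<n$, with $W=W_{m,n}(i)$:
\begin{gather}
\big|Q^n(i)-Q^m(i)-W\,(\T Q^m-Q^m)(i)\big|\le KW\max_{m\le j\le n}\|Q^j-Q^m\|+\theta^m(i)S_{m,n},\label{eq:block}\\
\#(i,n)\ge pn-M\sqrt{n\ell_n}.\label{eq:count}
\end{gather}
\end{lem}

\begin{proof}
Fix $i$ and $m$, and omit $i$ where no confusion can arise. Let $g:=(\T Q^m-Q^m)(i)$, and let $(y^\circ,z^\circ)$ satisfy \eqref{eq:saddle} for $Q=Q^m$. We choose it as a function of $Q^m$, which takes finitely many values, so it is $\mathcal{G}^m$-measurable.

For $j\ge m$, write $(y^j,z^j):=u^j_1(i)$. During iteration $j$, all iterates and averages belonging to $i$ stay within $O(C_j)$ of this point. Also, for $\mathcal{G}^j$-measurable $(y,z)$, Assumption \ref{as:sample} gives
\begin{equation}\label{eq:sample}
\E_j\big[\mathbf{1}\{i^j_t=i\}\,G(X^j_t,y,z)\big]=\mu^jF(Q^j,y,z).
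\end{equation}
Therefore
\begin{equation}\label{eq:drift}
\E_j\Delta^j=\mu^j\big(c(i)+\gamma F(Q^j,y^j,z^j)-Q^j(i)\big)+O(C_j).
\end{equation}

Consider an inner step with $i^j_t=i$, and let $\zeta:=G_y(X^j_t,\bar u^j_t)$. The projection acts separately on $y$ and $z$ and is nonexpansive, so
\[
\|y^j_{t+1}-y^\circ\|_2^2-\|y^j_t-y^\circ\|_2^2\le2H_\Y\lambda^j_t\langle\zeta,y^\circ-y^j_t\rangle+O(C_j^2).
\]
By convexity at $\bar y^j_t$ and Lipschitz continuity,
\[
\langle\zeta,y^\circ-y^j_t\rangle=\langle\zeta,y^\circ-\bar y^j_t\rangle+O(C_j)\le G(X^j_t,y^\circ,z^j)-G(X^j_t,y^j,z^j)+O(C_j).
\]
Set $d_j:=\|y^j-y^\circ\|_2^2/(2H_\Y\Lambda)$ and $A_j:=(d_{j+1}-d_j)/C_j$. Both are $O(1)$. Summing over $t$ and using \eqref{eq:sample}, we get
\begin{equation}\label{eq:regret}
\E_jA_j\le\mu^j\big(F(Q^j,y^\circ,z^j)-F(Q^j,y^j,z^j)\big)+O(C_j).
\end{equation}
Add $\gamma$ times \eqref{eq:regret} to \eqref{eq:drift}. The unknown payoff $F(Q^j,y^j,z^j)$ cancels. By \eqref{eq:saddle} we have $F(Q^j,y^\circ,z^j)\le\mathcal{R}_i(v_{Q^m})+K_G\|Q^j-Q^m\|$, and hence
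\begin{equation}\label{eq:key}
\E_j[\Delta^j+\gamma A_j]\le\mu^j\big(g+K\|Q^j-Q^m\|\big)+O(C_j).
\end{equation}
Since $1/C_j$ is nondecreasing,
\[
\sum_{j=m}^{n-1}A_j\ge-\frac{d_m}{C_m}-\sum_{j=m+1}^{n-1}d_j\Big(\frac1{C_j}-\frac1{C_{j-1}}\Big)\ge-\frac{M}{C_n}.
\]
Now apply Azuma--Hoeffding to the bounded variables $\Delta^j+\gamma A_j$, centered by their conditional means. With probability at least $1-\exp(-3\ell_n)$, we obtain the ``$+$'' case of
\begin{equation}\label{eq:partial}
\sum_{j=m}^{n-1}\Big(\pm(\Delta^j-\mu^jg)-K\mu^j\|Q^j-Q^m\|\Big)\le S_{m,n}.
\end{equation}
For the ``$-$'' case, take $d_j:=\|z^j-z^\circ\|_2^2/(2H_\Z\Lambda)$. Concavity gives \eqref{eq:regret} with $F(Q^j,y^j,z^j)-F(Q^j,y^j,z^\circ)$ in the bracket. The right half of \eqref{eq:saddle} then gives \eqref{eq:key} with $-\Delta^j$ and $-g$ in place of $\Delta^j$ and $g$, and the rest is the same. Azuma--Hoeffding for the indicators $\mathbf{1}\{i^j_T=i\}$ gives \eqref{eq:count} with the same probability.

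For each $n$ there are at most $2n|\K|$ of these inequalities, and $\sum_n2n|\K|\exp(-3\ell_n)\le\delta$. So they all hold with probability at least $1-\delta$. Finally, $S_{m,n}$ is nondecreasing in $n$ and $\theta^j(i)$ is nonincreasing in $j$. Abel's inequality with the weights $\theta^j(i)$ turns \eqref{eq:partial} into \eqref{eq:block}.
\end{proof}

\noindent\textbf{Step 2: Contracting the error on short blocks.} The rest of the argument is deterministic. Let
\begin{equation}\label{eq:R}
B_N:=\beta(pN)^k,\qquad R_N:=\frac{M}{p\beta}\left(C_N+\frac1{C_NB_N}+\sqrt{\frac{\ell_N}{B_N}}\right).
\end{equation}

\begin{lem}\label{lem:contract}
On the event of Lemma \ref{lem:block}, for a suitable $M$ in \eqref{eq:R} and all $N\ge1$,
\begin{equation}\label{eq:main}
e_N\le R_N+\exp\Big(-\frac{p\beta N^{1-k}}{4T}\Big)\max_{N/2\le m\le N}e_m.
\end{equation}
\end{lem}

\begin{proof}
We may assume $p^2B_N\ge M_0\ell_N$ for a large constant $M_0\ge16K$. Otherwise $R_N\ge M/\sqrt{M_0}$, which exceeds $e_N$ for large $M$. Since $B_N\le N$, \eqref{eq:count} then gives $\#(i,m)\ge pN/4$ for $N/2\le m\le N$.

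Let $B:=\lfloor B_N/(16K)\rfloor\ge1$ and $h:=\beta/(4K)$, and consider a block $[m,m+B]\subset[N/2,N]$. For $m<n\le m+B$ and all $i$,
\[
W_{m,n}(i)\le B\theta^m(i)\le h,\qquad S_{m,n}\le Br,\quad\text{where } r:=\frac{p\beta R_N}{3T}.
\]
The bound on $S_{m,n}$ holds for large $M$ in \eqref{eq:R}, because $C_m\le2C_N$ and $B\ge B_N/(32K)$.

We first use \eqref{eq:block} to bound the movement $D:=\max_{m\le j\le m+B}\|Q^j-Q^m\|$. As $\|\T Q^m-Q^m\|\le2e_m$, it gives $D\le h(2e_m+KD+r)$. Since $Kh=\beta/4\le1/2$, we conclude that
\begin{equation}\label{eq:D}
KD\le\beta e_m+r.
\end{equation}

We now use \eqref{eq:block} again, with $n=m+B$ and $W=W_{m,m+B}(i)$. The counter grows by at most $T$ per iteration, and $B\le1/\theta^m(i)\le\#(i,m)$. So on the block it is at most $2T\#(i,m)$ and at most $TN$, which gives
\[
W\ge\frac{pB\theta^m(i)}{2T},\qquad W\ge\frac{pB}{TN^k}.
\]
Because $\T$ is a contraction and $W\le1$, the number $(1-W)Q^m(i)+W(\T Q^m)(i)$ is within $(1-2\beta W)e_m$ of $Q^*(i)$. Thus \eqref{eq:block} and \eqref{eq:D} yield
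\[
|Q^{m+B}(i)-Q^*(i)|\le(1-\beta W)e_m+Wr+\frac{2TWr}{p}\le(1-\beta W)e_m+\beta WR_N.
\]
Subtracting $R_N$ and maximizing over $i$, we find
\[
(e_{m+B}-R_N)_+\le\Big(1-\frac{p\beta B}{TN^k}\Big)(e_m-R_N)_+.
\]
Apply this to $\lfloor N/(2B)\rfloor\ge N/(4B)$ consecutive blocks ending at $N$.
\end{proof}

\noindent\textbf{Step 3: Passing to the limit.} Let $q:=\exp(-p\beta/(4T))$, so that $1-q\ge p\beta/(8T)$. The exponential in \eqref{eq:main} is at most $q$, and $e_N$ is bounded. Hence, with probability at least $1-\delta$,
\[
(1-q)\limsup_Ne_N\le\lim_NR_N.
\]
The right side is $0$ if $0<b<k$, and is $MC/(p\beta)$ if $b=0$. Since $\delta$ is arbitrary, Theorem \ref{thm:as} follows.\qed

\subsection{Convergence rate}

To prove Theorem \ref{thm:rate}, it suffices to make each term of \eqref{eq:main} at most $\epsilon':=\epsilon/(2\sqrt{|\K|})$. Since $e_m=O(1)$, the second summand of \eqref{eq:N} does this for the exponential term.

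In case (a), $C_N^2B_N=C^2\beta p^k$, so $R_N^2=O\big((\chi+\ell_N)/(p^2\beta^2B_N)\big)$. In case (b), take $C=p\beta\epsilon'/(3M)$ with $M$ from \eqref{eq:R}; then $R_N\le\epsilon'$ as soon as $C^2B_N\ge\ell_N$. In both cases it is enough that
\[
N^k\ge a(\chi+\ell_N),\qquad a:=\frac{M|\K|}{p^{2+k}\beta^3\epsilon^2}.
\]
Now $a\ln N\le2a\ln N^k\le N^k/2+2a\ln(4a)$. So it is enough that $N^k\ge2a\big(\chi+\ln(3|\K|/\delta)+2\ln(4a)\big)$, and the first summand of \eqref{eq:N} ensures this.\qed

\begin{rem}\label{rem:oce}
Suppose that $\Z$ is a singleton, as for CVaR and optimized certainty equivalents. Then Assumption \ref{as:sample}(ii) is needed only at $t=T$, if constants may depend on $p$. To see this, replace $\Lambda$ by $T^{-\alpha}$ in $d_j$. Then \eqref{eq:regret} holds with $\mu^j$ replaced by $\sum_t(T/t)^\alpha\,\mathbb{P}(i^j_t=i|\mathcal{G}^j)\in[\mu^j,T^2]$. Its bracket is at most $2K_G\|Q^j-Q^m\|$, since $y^\circ$ minimizes $F(Q^m,\cdot)$. So \eqref{eq:key} holds with $K$ increased by $2T^2K_G/p$. In the ``$-$'' case, both $A_j$ and the bracket vanish. Nothing else changes.
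\end{rem}

\section{A counterexample for the original step-sizes}

We prove Proposition \ref{prop:counter}. Let $A:=2T^3-1$, $S:=C\Lambda\in[C,CT]$ and $V>C+3AS$. Take one state and one action, with cost $(1-\gamma)V$. Let $\I=\Y=[0,2V]$, let $\Z$ be a singleton, and set
\[
G(x,y):=y+(A+1)(x-y)_+\ge x+|x-y|,\qquad
G_y(x,y):=\begin{cases}1,&y\ge x,\\-A,&y<x.\end{cases}
\]
This is CVaR at level $A/(A+1)$. All assumptions hold, and $Q^*=V$. After subtracting $V$ from $Q$ and $y$, we may take $c=0$, $Q^*=0$ and $\I=\Y=[-V,V]$. Suppose, for a contradiction, that $|Q^n|\le\omega<\gamma C/2$ for all large $n$.

\medskip
\noindent\textbf{Step 1: The projection is eventually inactive.} In one outer iteration, $y$ moves by at most $AS$. If $n$ is large and $|y^n_1|>C+AS$, then every step of iteration $n$ is toward $0$, and $|y|$ falls by at least $S$. So eventually $|y^n_1|\le C+2AS$, and all inner iterates satisfy $|y^n_t|\le C+3AS<V$.

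\medskip
\noindent\textbf{Step 2: The averages keep moving.} Between $y^n_\tau$ and $y^{n+1}_\tau$, each inner step-size is used exactly once. So $y^{n+1}_\tau-y^n_\tau$ equals $-S$ if all these steps go down, and is otherwise at least $-S+(A+1)C/T$. Average over the at most $T$ indices $\tau\in[\tau_*(T),T]$. Then $\bar y^{n+1}_T-\bar y^n_T$ either equals $-S$ or is at least $-S+(A+1)C/T^2\ge S$. In both cases,
\[
|\bar y^n_T|+|\bar y^{n+1}_T|\ge C.
\]

\noindent\textbf{Step 3: The $Q$-value drifts upward.} The lower bound on $G$ gives $Q^{n+1}-Q^n\ge\theta^n(\gamma|\bar y^n_T|-\omega)$. Therefore, for large $n$,
\[
Q^{n+2}-Q^n\ge\gamma C\theta^{n+1}-2\omega\theta^n.
\]
We have $\gamma C>2\omega$, $\theta^{n+1}/\theta^n\to1$ and $\sum_n\theta^{2n}=\infty$. Hence $Q^{2n}\to\infty$, a contradiction.\qed

\section{Conclusion}

RaQL with restarted inner step-sizes need not converge, but its limiting error is at most proportional to the constant $C$. With the extra factor $n^{-k/2}$, it converges almost surely and has the dependence on $\epsilon$ and $\delta$ announced in \cite{HH}, for every fixed inner-loop length. The proof needs only a Lipschitz convex-concave objective and a contractive Bellman operator. We have not tried to optimize the dependence on $p$, $1-\gamma$ or $T$.

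\section*{Appendix}

\textsc{Proof of Theorem \ref{thm:linear}:} Keep $q$ and $\epsilon'$ from Section 5. For $k=1$ and $b=1/2$, the quantity $R_n$ is at most $\sqrt{\ell_n/n}$ times a factor independent of $n$, $\epsilon$ and $\delta$. So there is $N_0$ of order $\epsilon^{-2}\ln(3/\delta\epsilon)$ such that $R_n\le(1-q)\epsilon'$ for all $n\ge N_0$. By \eqref{eq:main} and induction on $J\ge0$,
\[
\sup_{n\ge2^JN_0}e_n\le\epsilon'+Mq^J,
\]
where $M\ge1$ bounds every $e_n$. Take $J=\lceil(4T/(p\beta))\ln(M/\epsilon')\rceil$. Then the right side is at most $2\epsilon'=\epsilon/\sqrt{|\K|}$, and $2^J\le2(M/\epsilon')^{4T/(p\beta)}$.\qed

\end{document}
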